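# The Critical Weight in the Subgradient Method with Metric Projection in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alber, Iusem and Solodov analyzed a method for constrained convex minimization whose direction is a normalized subgradient, taken at the metric projection of the iterate, plus twice the unit normal to the feasible set. We replace the coefficient 2 by a weight $\lambda\ge 0$ and ask how small it can be. The setting is theirs: a uniformly convex and uniformly smooth space (of dimension at least two), a solvable problem with objective bounded on bounded sets, and their stepsize rule. We prove that the projected iterates are minimizing for all problems if and only if $\lambda\ge1$ or the space is Hilbert. In every other such space, each $\lambda<1$ fails for a convex quadratic on a slab. For $\lambda\le1$ we also determine the spaces in which the projected iterates converge weakly to a solution for all problems and all choices of nonzero subgradients. These are the Hilbert spaces and the two-dimensional spaces if $\lambda=1$, the finite-dimensional Hilbert spaces if $0<\lambda<1$, and only the Euclidean plane if $\lambda=0$.

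**Keywords:** Banach spaces, subgradient methods, metric projection, dual averaging, characterization of Hilbert spaces, weak convergence.

**2020 Mathematics Subject Classification:** 90C25, 90C48, 46C15, 65K05.

## 1. Introduction

This paper concerns the convex program

$$\min_{x\in C} f(x) \tag{1.1}$$

in a real uniformly convex and uniformly smooth Banach space $B$ with $\dim B\ge2$. By a *problem* we mean a closed convex set $C$ and a convex functional $f:B\to\mathbb R$, bounded on bounded sets, for which the solution set $S$ is nonempty. The optimal value is $f^*$. We write $J:B\to B^*$ and $J^*=J^{-1}$ for the normalized duality mappings, $P_C$ for the metric projection onto $C$, and $\rho$ for the modulus of smoothness of $B^*$. "Hilbert space" always means that the given norm comes from an inner product.

Given $x^i\in B$, put

$$\bar x^i=P_C[x^i],\qquad d_i=\|x^i-\bar x^i\|,\qquad n^i=J(x^i-\bar x^i)/d_i,$$

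with $n^i=0$ if $d_i=0$. The method with weight $\lambda\ge0$ is

$$Jx^{i+1}=Jx^i-\alpha_i\,(g^i+\lambda n^i),\qquad g^i=\frac{\bar u^i}{\|\bar u^i\|},\quad \bar u^i\in\partial f(\bar x^i), \tag{1.2}$$

where the positive stepsizes satisfy

$$\sum_{i=0}^\infty\alpha_i=\infty,\qquad \sum_{i=0}^\infty\rho(\alpha_i)<\infty. \tag{1.3}$$

If $\bar u^i=0$, the method stops at a solution. A *run* is an infinite sequence generated by (1.2), with any starting point and any nonzero subgradients.

For $\lambda=2$ this is the method of Alber, Iusem and Solodov [2, (1.9) and Theorem 4.4], which descends from a scheme of Alber and Notik [4]. The term $\lambda n^i$ pulls the iterates towards $C$. The points $\bar x^i$, however, are feasible whatever the weight. It is therefore natural to ask how much pull they need in order to solve (1.1).

One might expect the answer to be a geometric constant of $B$, small when $B$ is close to a Hilbert space. We show that the least weight for which the values always converge is $0$ in Hilbert spaces and $1$ in all the others. Convergence of the points leads to a finer classification. The table lists exactly the spaces in which each conclusion holds for all problems and all runs (Theorems 3.1 and 4.1). It is valid for each fixed stepsize sequence satisfying (1.3).

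| Weight | $f(\bar x^i)\to f^*$ | $\{\bar x^i\}$ converges weakly to a solution |
|---|---|---|
| $\lambda=0$ | Hilbert spaces | the Euclidean plane |
| $0<\lambda<1$ | Hilbert spaces | finite-dimensional Hilbert spaces |
| $\lambda=1$ | all $B$ | Hilbert spaces and two-dimensional spaces |

For $\lambda>1$ the values converge in all $B$. We do not classify weak convergence in that range; see Remark 3.3. The counterexample for $\lambda=1$ uses nonzero subgradients at solutions. In the counterexamples for $\lambda<1$, no $\bar x^i$ is a solution and $f$ is differentiable at every $\bar x^i$.

Two special weights are familiar from other contexts. The weight $\lambda=1$ appears in the reduction of constrained to unconstrained online learning by Cutkosky and Orabona [10, Section 4], which is valid in reflexive spaces. Cutkosky [9] uses a state-dependent weight in $[0,1]$. These are sufficiency results. Theorem 3.5 gives a converse for (1.2): outside Hilbert spaces, no rule whose weights stay below a constant less than one solves all problems.

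For $\lambda=0$ in a Hilbert space, (1.2) is the lazy projection method [20], a form of dual averaging [16], with normalized subgradients. Its natural Lyapunov function is the Fenchel coupling of [14]. Convergence of dual averaging iterates in finite dimension is proved in [19] under a reciprocity condition on this coupling, a condition which fails in our three-dimensional example. Nonconvergence examples for related schemes are given in [8] (mirror descent) and [6] (follow-the-regularized-leader).

Our positive results adapt the arguments of [2, 10, 14]. The main contribution is the necessity of the conditions in the table, for which we know of no earlier treatment.

## 2. Preliminary results

The following facts are standard [1, 7, 11, 13]. The mappings $J$ and $J^*$ are the gradients of the strictly convex functions $\frac12\|\cdot\|^2$ on $B$ and $B^*$. They are odd, positively homogeneous, strictly monotone, and uniformly continuous on bounded sets. The projection $P_C$ is bounded and uniformly continuous on bounded sets, and it is nonexpansive in a Hilbert space. For $p\in C$,

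$$p=P_C[x]\iff \langle J(x-p),p-z\rangle\ge0\ \text{ for all } z\in C. \tag{2.1}$$

The function $\rho$ is convex with $\rho(0)=0$. With Figiel's absolute constant $L$, it satisfies

$$\rho(t)\ge\sqrt{1+t^2}-1,\qquad \rho(kt)\le Lk^2\rho(t)\quad(k\ge1). \tag{2.2}$$

In particular, (1.3) implies $\sum\alpha_i^2<\infty$. Finally, $f$ is Lipschitz and $\partial f$ is bounded on bounded sets.

As in [1, 2], define

$$V(y,z)=\tfrac12\|y\|^2-\langle y,z\rangle+\tfrac12\|z\|^2,\qquad y\in B^*,\ z\in B.$$

Then $V(y,z)\ge\frac12(\|y\|-\|z\|)^2$, and $V(Jx,z)=0$ if and only if $x=z$. The first lemma is a form of the estimate used in [2].

**Lemma 2.1.** *For all $y,w\in B^*$ and $z\in B$,*

$$V(y+w,z)\le V(y,z)+\langle w,J^*y-z\rangle+2(L+\|y\|)\rho(\|w\|)+\tfrac12\|w\|^2 .$$

**Proof.** The case $y=0$ is clear, so let $r=\|y\|>0$. The definition of $\rho$ and the inequality $\|y-w\|\ge r-\langle w,J^*y\rangle/r$ give

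$$\|y+w\|-r\le \langle w,J^*y\rangle/r+2r\rho(\|w\|/r).$$

Also, $\frac12\|y+w\|^2-\frac12r^2\le r(\|y+w\|-r)+\frac12\|w\|^2$. It remains to note that $r^2\rho(t/r)$ is at most $r\rho(t)$ if $r\ge1$, and at most $L\rho(t)$ if $r<1$. $\square$

**Lemma 2.2** ([18]). *Let nonnegative sequences satisfy $a_{i+1}\le(1+\beta_i)a_i-b_i+\gamma_i$, with $\sum\beta_i<\infty$ and $\sum\gamma_i<\infty$. Then $\{a_i\}$ converges and $\sum b_i<\infty$.*

The next lemma is an argument from [2, 3], with uniform continuity in place of a Lipschitz condition.

**Lemma 2.3.** *Let $\|y^{i+1}-y^i\|\le D\alpha_i$ in a normed space, where $\sum\alpha_i=\infty$. Let $G\ge0$ be uniformly continuous on the set $\{y^i\}$. If $\sum\alpha_iG(y^i)<\infty$, then $G(y^i)\to0$.*

**Proof.** Given $\varepsilon>0$, take $\delta>0$ such that $\|y^k-y^i\|\le\delta$ implies $|G(y^k)-G(y^i)|\le\varepsilon$. Suppose that $G(y^i)\ge2\varepsilon$, and let $j\ge i$ be the first index with $\alpha_i+\dots+\alpha_j>\delta/D$. Then $G(y^k)\ge\varepsilon$ for $i\le k\le j$, so $\sum_{k\ge i}\alpha_kG(y^k)\ge\varepsilon\delta/D$. This can hold for only finitely many $i$. $\square$

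The hypothesis that a space is not Hilbert will enter only through the following elementary fact. Many characterizations of this kind are collected in [5].

**Lemma 2.4.** *If $B$ is not a Hilbert space, there are unit vectors $e,\nu$ with $\langle J\nu,e\rangle=0$ such that $t\mapsto\langle J(e+t\nu),e\rangle$ is not constant. The same holds in $B^*$.*

**Proof.** Suppose that there is no such pair. Every two-dimensional subspace has a basis of unit vectors $e,\nu$ with $\langle J\nu,e\rangle=0$. By homogeneity, $\langle J(ae+t\nu),e\rangle=a$ for all $a$ and $t$. Integration in $a$ gives $\|ae+t\nu\|^2=a^2+t^2$. Thus the parallelogram law holds in $B$, a contradiction. The argument also applies to $B^*$, which is not a Hilbert space either. $\square$

The last lemma produces an objective from a prescribed sequence. It uses a maximum of affine functionals, as is usual in lower bound constructions [15].

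**Lemma 2.5.** *Let $\{p^i\}$ be a bounded sequence in a closed convex set $C$, and let $g^i\in B^*$ be unit vectors such that*

$$\eta_i:=\inf_{j>i}\langle g^i,p^i-p^j\rangle>0\quad\text{for all } i. \tag{2.3}$$

*Then there is a convex Lipschitz functional $f$, attaining its minimum over $C$, such that $f(p^i)>f^*$ and $\partial f(p^i)=\{c_ig^i\}$ with $c_i>0$ for all $i$.*

**Proof.** Let $D=\sup\|p^i-p^j\|$, so that $\eta_i\le D$. Put $c_0=1$, $c_{i+1}=c_i\eta_i/(4D)$, and

$$\ell_j(x)=c_j\big(\eta_j+\langle g^j,x-p^j\rangle\big),\qquad f=\sup_j\max\{0,\ell_j\}.$$

We have $\ell_i(p^i)=c_i\eta_i$. Moreover, $\ell_j(p^i)\le0$ for $j<i$, and $\ell_j(p^i)\le2Dc_{i+1}=c_i\eta_i/2$ for $j>i$. All the $\ell_j$ are 1-Lipschitz. Hence $f$ is finite and 1-Lipschitz, and it coincides with $\ell_i$ near $p^i$.

Since $f(p^i)\le4^{-i}D$, weak lower semicontinuity shows that $f$ vanishes at each weak accumulation point of $\{p^i\}$. Such points exist and lie in $C$, so $f^*=0$ is attained. $\square$

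## 3. Convergence of the functional values

This section is devoted to the following theorem.

**Theorem 3.1.** *Fix $\lambda\ge0$ and stepsizes satisfying (1.3). The following statements are equivalent:*

1. *$\lim f(\bar x^i)=f^*$ for every problem in $B$ and every run;*
2. *$\liminf f(\bar x^i)=f^*$ for every problem in $B$ and every run;*
3. *$\lambda\ge1$, or $B$ is a Hilbert space.*

Propositions 3.2 and 3.4 show that 3 implies 1. Theorem 3.5 shows that 2 implies 3.

### 3.1. Sufficient conditions

**Proposition 3.2.** *Let $\lambda\ge1$. For every run of (1.2), (1.3):*

1. *$\{x^i\}$ is bounded, and $\{V(Jx^i,s)\}$ converges for each $s\in S$;*
2. *$f(\bar x^i)\to f^*$, and all weak accumulation points of $\{\bar x^i\}$ lie in $S$;*
3. *if $\lambda>1$, then $d_i\to0$.*

**Proof.** Fix $s\in S$ and put $V_i=V(Jx^i,s)$. Splitting $x^i-s$ at $\bar x^i$ and using (2.1), as in [2, 10], we get

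$$\langle g^i+\lambda n^i,x^i-s\rangle\ge\frac{f(\bar x^i)-f^*}{\|\bar u^i\|}+(\lambda-1)d_i=:\Delta_i\ge0 .$$

We have $\|Jx^{i+1}-Jx^i\|\le(1+\lambda)\alpha_i$ and $\|x^i\|\le\|s\|+1+V_i$. By Lemma 2.1 and (2.2), there is a constant $D$ such that

$$V_{i+1}\le V_i-\alpha_i\Delta_i+D(1+V_i)\rho(\alpha_i). \tag{3.1}$$

Lemma 2.2 gives the first assertion and $\sum\alpha_i\Delta_i<\infty$.

The sequence $\{\bar u^i\}$ is now bounded. The functions $y\mapsto f(P_C[J^*y])-f^*$ and $y\mapsto\operatorname{dist}(J^*y,C)$ are uniformly continuous on bounded sets. The remaining assertions follow from Lemma 2.3 with $y^i=Jx^i$ and from weak lower semicontinuity of $f$. $\square$

**Remark 3.3.** The quadratic bound on the modulus of convexity, assumed in [2] for convergence of the values, is not needed here. If $\lambda>1$, all weak accumulation points of $\{x^i\}$ lie in $S$. By (3.1) and [2, Lemma 2.8(4)], both $\{x^i\}$ and $\{\bar x^i\}$ then converge weakly whenever $J$ is sequentially weakly continuous, and in particular in finite dimension.

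For $\lambda<1$ the sequence $\{x^i\}$ can be unbounded, as one sees by minimizing a linear functional over a half-space. In a Hilbert space we therefore replace $V$ by the Fenchel coupling [14]

$$F_s(x)=\tfrac12\|x-s\|^2-\tfrac12\|x-P_C[x]\|^2,\qquad s\in S .$$

Along a run,

$$F_s(x^i)=\tfrac12\|\bar x^i-s\|^2+G_i(s),\qquad G_i(s):=\langle x^i-\bar x^i,\bar x^i-s\rangle\ge0. \tag{3.2}$$

**Proposition 3.4.** *Let $B$ be a Hilbert space and $\lambda\ge0$. For every run of (1.2), (1.3) and every $s\in S$, the sequence $\{F_s(x^i)\}$ converges and*

$$\sum_{i=0}^\infty\lambda\alpha_i\langle n^i,\bar x^i-s\rangle<\infty. \tag{3.3}$$

*Moreover, $\{\bar x^i\}$ is bounded, $f(\bar x^i)\to f^*$, and all weak accumulation points of $\{\bar x^i\}$ lie in $S$.*

**Proof.** The gradient $\nabla F_s(x)=P_C[x]-s$ is 1-Lipschitz. Therefore

$$F_s(x^{i+1})\le F_s(x^i)-\alpha_i\left(\frac{f(\bar x^i)-f^*}{\|\bar u^i\|}+\lambda\langle n^i,\bar x^i-s\rangle\right)+\frac{(1+\lambda)^2}{2}\alpha_i^2 .$$

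Both terms in parentheses are nonnegative. Lemma 2.2 gives convergence of $\{F_s(x^i)\}$ and (3.3). By (3.2), $\{\bar x^i\}$ is bounded, so we also obtain $\sum\alpha_i(f(\bar x^i)-f^*)<\infty$. Since $\|\bar x^{i+1}-\bar x^i\|\le(1+\lambda)\alpha_i$, Lemma 2.3 and weak lower semicontinuity finish the proof. $\square$

### 3.2. Failure of all smaller weights outside Hilbert spaces

In the next result one problem defeats all bounded stepsize rules and all smaller weights at once, even if these are chosen adaptively.

**Theorem 3.5.** *Suppose that $B$ is not a Hilbert space. Let $0\le\lambda<1$ and $R>0$. There exist a slab*

$$C=\{x:|\langle\psi,x-s\rangle|\le\delta\},\qquad\delta>0,$$

*a sum $f$ of two squares of continuous affine functionals with $f(s)=f^*=0$, and a number $\varepsilon_0>0$, with the following property. Let $\|x^0\|\le R$, and let step $i$ of (1.2) use any stepsize $\alpha_i\in(0,R]$ and any weight $\lambda_i\in[0,\lambda]$. Then the method never stops, and $f(\bar x^i)\ge\varepsilon_0$ for all $i$.*

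**Proof.** The increments of $Jx^i$ will lie in a plane $Y\subset B^*$. We construct a parallelogram in $Y$ which surrounds $Js$ and which the iteration cannot enter.

*Step 1: coordinates and two cones.* By Lemma 2.4 there are unit vectors $\varphi,\psi\in B^*$ with $\langle\varphi,J^*\psi\rangle=0$ such that $a(y):=\langle\varphi,J^*y\rangle$ is not constant on the line $\varphi+\mathbb R\psi$. Replacing $\psi$ by $-\psi$ if necessary, we find $t'<t''$ with $t't''>0$ and

$$a(\varphi+t'\psi)<a(\varphi+t''\psi).$$

Fix $M>\lambda/(1-\lambda)$. Choose $\kappa\in(0,1/(2M))$ so small that, with $\chi=\psi-\kappa\varphi$,

$$a(\varphi+t'\chi)<a_0<a(\varphi+t''\chi) \tag{3.4}$$

for some number $a_0$. Write the points of $Y=\operatorname{span}\{\varphi,\psi\}$ as $(\xi,\theta)=\xi\varphi+\theta\chi$, so that $\psi=(\kappa,1)$.

Consider the open convex cones

$$U_1=\{u\in Y:\xi(u)>\kappa\lambda\|u\|\},\qquad U_2=\{u\in Y:\theta(u)<-\lambda\|u\|\}.$$

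For $|\sigma|\le\lambda$, a step in the direction $-(u/\|u\|+\sigma\psi)$ has the following effect:

$$\begin{array}{ll}\xi\text{ decreases if }u\in U_1,&\quad \xi\text{ increases if }u\in-U_1,\\ \theta\text{ increases if }u\in U_2,&\quad \theta\text{ decreases if }u\in-U_2.\end{array} \tag{3.5}$$

Clearly $\psi\in U_1$ and $-\psi\in U_2$. The vector $v=\varphi-M\psi=(1-\kappa M,-M)$ lies in both cones, because $\lambda\|v\|\le\lambda(1+M)<M$ and $\kappa M<1/2$. Since the cones are open, we can fix $K>M$ so large that $h=\varphi-K\psi$ satisfies $-h\in U_1$ and $h\in U_2$. In summary,

$$\psi,\ v,\ -h\in U_1,\qquad -\psi,\ v,\ h\in U_2,\qquad v-h=(K-M)\psi. \tag{3.6}$$

*Step 2: the solution $s$.* The function $a(\xi,\theta)$ is the derivative of $\frac12\|\xi\varphi+\theta\chi\|^2$ with respect to $\xi$. It is continuous, and it increases strictly from $-\infty$ to $\infty$ in $\xi$. Thus $\{a=a_0\}\cap Y$ is the graph of a continuous function $\xi=\gamma(\theta)$. By (3.4), $\gamma(t')>1>\gamma(t'')$.

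The function $\gamma$ has only countably many local minimum values, since each is its minimum over an interval with rational endpoints. Choose $\xi_-<\xi_+$ in $(\gamma(t''),\gamma(t'))$ so that $\xi_-$ is not one of these values. Let $t_1$ be the first point of $[t',t'']$ at which $\gamma=\xi_-$. Set $\theta_-=t'$. Since $t_1$ is not a local minimizer, there are $\theta_0<t_1<\theta_+$ in $(t',t'')$, close to $t_1$, such that

$$\begin{array}{ll}\gamma>\xi_-\text{ on }[\theta_-,\theta_0],&\quad\gamma(\theta_+)<\xi_-,\\ \gamma<\xi_+\text{ on }[\theta_0,\theta_+],&\quad\gamma(\theta_-)>\xi_+.\end{array} \tag{3.7}$$

Put $y_0=(\gamma(\theta_0),\theta_0)$ and $s=J^*y_0$. For $y\in B^*$ define

$$A(y)=\langle\varphi,J^*y-s\rangle=a(y)-a_0,\qquad T(y)=\langle\psi,J^*y-s\rangle .$$

If $y=(\gamma(\theta),\theta)\ne y_0$, then $A(y)=0$, and strict monotonicity of $J^*$ gives

$$0<\langle y-y_0,J^*y-s\rangle=(\theta-\theta_0)T(y).$$

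Let $I_\pm=\{\xi_\pm\}\times[\theta_-,\theta_+]$. By (3.7), $T>0$ at the zeros of $A$ on $I_-$, and $T<0$ at the zeros of $A$ on $I_+$. By compactness there is $c>0$ such that

$$|A|\le c\ \Rightarrow\ T\ge c\ \text{ on }I_-,\qquad |A|\le c\ \Rightarrow\ T\le-c\ \text{ on }I_+. \tag{3.8}$$

*Step 3: the problem.* Let $C$ be the slab in the statement, with $\delta$ still to be chosen, and let

$$f(x)=\tfrac12\langle h,x-s\rangle^2+\tfrac12(K-M)\langle\psi,x-s\rangle^2 .$$

For $x=J^*y$, let $\tau=\tau(y)$ be the point of $[-\delta,\delta]$ nearest to $T=T(y)$. Then

$$P_C[x]=x-(T-\tau)J^*\psi .$$

In particular, each $n^i$ equals $0$ or $\pm\psi$. Since $\langle\varphi,J^*\psi\rangle=0$, we have $\langle h,P_C[x]-s\rangle=A-K\tau$. Therefore

$$u(y):=\nabla f(P_C[x])=(A-K\tau)h+(K-M)\tau\psi=\big(A-(K+1)\tau\big)h+\tau v. \tag{3.9}$$

Choose $\delta>0$ so small that

$$A^*:=(K+1)\delta<\min\{c,\ A(\xi_-,\theta_+),\ -A(\xi_+,\theta_-)\},$$

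and that the right side of (3.9) lies in $U_1$ whenever $A\le-c$ and $|\tau|\le\delta$. The minimum above is positive by (3.7). The second requirement can be met because, for $A\le-c$, that vector divided by $|A|$ tends uniformly to $-h\in U_1$ as $\delta\to0$.

*Step 4: the parallelogram.* In $[\theta_-,\theta_+]$, let $\theta_T$ be the smallest solution of $A(\xi_-,\theta)=A^*$, and let $\theta_B$ be the largest solution of $A(\xi_+,\theta)=-A^*$. By (3.7), these exist and $\theta_B<\theta_0<\theta_T$. Set

$$\Pi=[\xi_-,\xi_+]\times[\theta_B,\theta_T].$$

The point $y_0$ is interior to $\Pi$ in $Y$, and $0\notin\Pi$ because $t't''>0$. We claim that $u(y)$ belongs to $U_1$, $U_2$, $-U_1$ and $-U_2$ on the closed left, top, right and bottom sides of $\Pi$, respectively.

On the top side, $A\ge A^*$ because $A$ increases with $\xi$. If $\tau\ge0$, the last expression in (3.9) is a nontrivial nonnegative combination of $h$ and $v$. If $\tau<0$, the middle expression is a positive combination of $h$ and $-\psi$. In both cases $u\in U_2$ by (3.6).

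On the left side, $A\le A^*<c$. If $A\le-c$, then $u\in U_1$ by the choice of $\delta$. Otherwise (3.8) gives $\tau=\delta$, and $E:=A-K\delta\le\delta$. Then

$$u=\begin{cases}|E|(-h)+(K-M)\delta\,\psi,&E\le0,\\ Ev+(K-M)(\delta-E)\psi,&0<E\le\delta,\end{cases}$$

so again $u\in U_1$. The other two sides follow on replacing $(A,\tau)$ by $(-A,-\tau)$, which changes the sign of (3.9).

*Step 5: trapping.* We show that, for sufficiently small $\varepsilon>0$ and some $\varepsilon_1>0$, the following hold whenever $y\in Y\setminus\Pi$, $z\in B^*$ and $\|z\|\le\varepsilon$:

(a) $f(P_C[J^*(y+z)])\ge\varepsilon_1$, and hence $u(y+z)\ne0$;

(b) $y^+:=y-\alpha\big(u(y+z)/\|u(y+z)\|+\sigma\psi\big)\notin\Pi$ for $0<\alpha\le\varepsilon$ and $|\sigma|\le\lambda$.

For (a), let $y'$ be the point where the segment $[y_0,y]$ meets the boundary of $\Pi$. Monotonicity of $J^*$ gives

$$\langle y'-y_0,J^*(y+z)-s\rangle\ge\langle y'-y_0,J^*(y'+z)-s\rangle .$$

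For $z=0$ the right side is positive on the compact boundary of $\Pi$. It is therefore bounded below by a positive constant for all small $z$. Since $y'-y_0$ is a combination of $\varphi$ and $\psi$ with bounded coefficients, $|A|+|T|$ is bounded away from zero at the points $y+z$. The same is then true of $|A|+|\tau|$. The value in (a) is a positive definite quadratic form in $(A,\tau)$, so (a) follows.

Suppose that (b) fails for arbitrarily small $\varepsilon$. We obtain $z_k\to0$, $y_k\notin\Pi$ and $y_k^+\in\Pi$ with $\|y_k^+-y_k\|\to0$. Along a subsequence, all $y_k$ violate the same one of the four inequalities defining $\Pi$, and they converge to a point of the corresponding closed side. By Step 4 and continuity, $u(y_k+z_k)$ eventually lies in the open cone attached to that side. By (3.5), $y_k^+$ then violates the same inequality, a contradiction.

Now let $\|x^0\|\le\varepsilon$ and $\alpha_i\le\varepsilon$. Put $z=Jx^0$ and $y^i=Jx^i-z$. Since $y^0=0\notin\Pi$, induction with (a) and (b) shows that $y^i\in Y\setminus\Pi$ and $f(\bar x^i)\ge\varepsilon_1$ for all $i$.

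Finally, put $k=R/\varepsilon$ and replace $s,\delta$ by $ks,k\delta$. Dividing the iterates and stepsizes for the new problem by $k$ gives iterates and stepsizes for the old one. The theorem follows with $\varepsilon_0=k^2\varepsilon_1$. $\square$

**Example 3.6.** In $l^p$ with $1<p<\infty$ and $p\ne2$, one can take for $\varphi$ and $\psi$ the first two coordinate functionals, up to sign. Indeed, $a(\varphi+t\psi)=(1+|t|^q)^{(2-q)/q}$, where $1/p+1/q=1$. The method therefore fails on a quadratic in two coordinates, with bounds on one of them, however close $p$ is to $2$ and $\lambda<1$ is to $1$.

## 4. Convergence of the projected iterates

We turn from the values to the points $\bar x^i$ themselves.

**Theorem 4.1.** *Fix $\lambda\in[0,1]$ and stepsizes satisfying (1.3). The sequence $\{\bar x^i\}$ converges weakly to a solution, for every problem in $B$ and every run, if and only if one of the following holds:*

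1. *$\lambda=1$, and $B$ is a Hilbert space or $\dim B=2$;*
2. *$0<\lambda<1$, and $B$ is a finite-dimensional Hilbert space;*
3. *$\lambda=0$, and $B$ is the Euclidean plane.*

The functional in Theorem 3.5 is weakly continuous, so no weak accumulation point of $\{\bar x^i\}$ is a solution there. This settles the case where $\lambda<1$ and $B$ is not a Hilbert space. We next prove sufficiency. The three remaining cases of necessity are Propositions 4.2–4.4.

### 4.1. Proof of sufficiency

In all the cases below, Section 3 shows that $\{\bar x^i\}$ is bounded and that its weak accumulation points lie in $S$. We may therefore assume that $S$ has more than one point.

*Hilbert spaces, $\lambda=1$.* The distances $d_i$ are bounded by Proposition 3.2, so (3.3) gives $\sum\alpha_iG_i(s)<\infty$. By Lemma 2.3, $G_i(s)\to0$. By (3.2), $\|\bar x^i-s\|$ converges for every $s\in S$. Hence $\langle\bar x^i,s-s'\rangle$ converges for all $s,s'\in S$. Taking for $s$ and $s'$ two weak accumulation points shows that they coincide, which is Opial's argument [17].

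*Two-dimensional spaces, $\lambda=1$.* Take $s\ne s'$ in $S$. Both $V(Jx^i,s)$ and $V(Jx^i,s')$ converge. The accumulation points of $\{Jx^i\}$ thus lie on a line $\langle\cdot,s-s'\rangle=\text{const}$ and on a level set of the strictly convex function $V(\cdot,s)$. So there are at most two of them. The sequence is bounded and its increments tend to zero, so it converges. Hence $\{\bar x^i\}$ converges too.

*Finite-dimensional Hilbert spaces, $0<\lambda<1$.* Put $D_i=1+d_0+(1+\lambda)\sum_{j<i}\alpha_j$. Then $d_i\le D_i$. Also $\sum\alpha_i/D_i=\infty$, because $(1+\lambda)\alpha_i/D_i\ge\ln(D_{i+1}/D_i)$. On the other hand, (3.3) gives $\sum\alpha_iG_i(s)/D_i<\infty$ for each $s\in S$.

Choose $s_0,\dots,s_m\in S$ whose affine hull contains $S$. Along some subsequence, $\sum_kG_i(s_k)\to0$. Since $G_i$ is affine and nonnegative on $S$, we have $G_i(s)\to0$ along this subsequence for every $s\in S$. Pass to a further subsequence on which $\bar x^i\to s\in S$. There $F_s(x^i)\to0$. The whole sequence $\{F_s(x^i)\}$ converges, so its limit is zero, and $\bar x^i\to s$ by (3.2).

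*The Euclidean plane, $\lambda=0$.* If $\{x^i\}$ has a bounded subsequence, then along a further subsequence $\bar x^i\to s\in S$ and $F_s(x^i)\to0$. We conclude as above.

Otherwise $\|x^i\|\to\infty$. Take $s\ne s'$ in $S$ and an orthonormal basis $e_1,e_2$ with $e_1$ parallel to $s-s'$. Write $x^i=\sigma_ie_1-t_ie_2$. Convergence of $F_s(x^i)-F_{s'}(x^i)$ shows that $\sigma_i$ tends to some $\sigma$. Since the increments tend to zero, we may orient $e_2$ so that $t_i\to+\infty$. The point $\bar x^i$ minimizes

$$\tfrac12\|q-\sigma_ie_1\|^2+t_i\langle e_2,q\rangle\quad\text{over }q\in C.$$

Dividing by $t_i$ shows that every accumulation point $p$ of $\{\bar x^i\}$ lies in $C_0=\arg\min_C\langle e_2,\cdot\rangle$. For $q\in C_0$ and $t_i>0$ we also get $\|\bar x^i-\sigma_ie_1\|\le\|q-\sigma_ie_1\|$. Thus $p=P_{C_0}[\sigma e_1]$, and the accumulation point is unique. $\square$

### 4.2. The weight one

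**Proposition 4.2.** *Suppose that $\dim B\ge3$ and $B$ is not a Hilbert space. Let $\lambda=1$, and let the stepsizes satisfy (1.3). There are a line $C$ and a run for $f=\operatorname{dist}(\cdot,C)$ such that $\{\bar x^i\}$ has two distinct strong accumulation points.*

**Proof.** Take $e,\nu$ as in Lemma 2.4. For a suitable $t\ne0$, the points $x'=e+t\nu$ and $x''=e$ satisfy $\langle Jx'-Jx'',e\rangle\ne0=\langle J(x'-x''),e\rangle$. Thus $Jx'-Jx''$ and $J(x'-x'')$ are linearly independent. Rescale $x'$ and $x''$ so that $\|Jx'-Jx''\|>2\sup\alpha_i$, and choose $b\in B$ with

$$\langle Jx'-Jx'',b\rangle=0,\qquad\langle J(x'-x''),b\rangle\ne0 .$$

The function $V(Jx',\cdot)-V(Jx'',\cdot)$ is negative at $x'$ and positive at $x''$. It therefore vanishes at some $s=x'-\mu(x'-x'')$ with $0<\mu<1$. Let $C=s+\mathbb Rb$. By (2.1), $q=P_{\mathbb Rb}[x'-x'']\ne0$, and so

$$P_C[x']=s+\mu q\ \ne\ s-(1-\mu)q=P_C[x'']. \tag{4.1}$$

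At each point of $C$, the subdifferential of $f$ is the unit ball of the annihilator $b^\perp$.

Since $\dim b^\perp\ge2$, there is a two-dimensional affine plane $\Sigma\subset Jx'+b^\perp$ through $Jx'$ and $Jx''$. On $\Sigma$, the function $V(\cdot,s)$ is strictly convex, coercive and $C^1$. Let $y_*$ be its minimizer. Its common value $c$ at $Jx'$ and $Jx''$ exceeds $V(y_*,s)$. Take a basis $\omega_1,\omega_2$ of $\Sigma-y_*$, and define $r(t)>0$ for $t\ge0$ by

$$y(t)=y_*+r(t)(\omega_1\cos t+\omega_2\sin t),\qquad V(y(t),s)=c+\frac1{1+t}.$$

By the implicit function theorem, $y$ is a $C^1$ curve. As $t\to\infty$, it accumulates at both $Jx'$ and $Jx''$.

Put $x(t)=J^*y(t)$. Since $\dot y(t)\in b^\perp$,

$$\langle\dot y(t),x(t)-P_C[x(t)]\rangle=\langle\dot y(t),x(t)-s\rangle<0 .$$

So $x(t)\notin C$. The corresponding unit normal $n(t)$ is continuous, lies in $b^\perp$, and satisfies

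$$\langle\dot y(t),J^*n(t)\rangle<0. \tag{4.2}$$

Let $t_0=0$. Given $t_i$, consider the function $t\mapsto\|y(t)-y(t_i)+\alpha_in(t_i)\|$. It equals $\alpha_i$ at $t_i$, and its derivative there is negative by (4.2). It later exceeds $\alpha_i$, since no closed ball of radius $\alpha_i$ contains both $Jx'$ and $Jx''$. Let $t_{i+1}>t_i$ be its first return to the value $\alpha_i$. Then

$$g^i=\frac{y(t_i)-y(t_{i+1})}{\alpha_i}-n(t_i)$$

is a unit vector of $b^\perp$. Hence $x^i=x(t_i)$ is a run.

Suppose that $t_i\to t_\infty<\infty$. Since $\sum\alpha_i=\infty$, the ratios $\beta_i=(t_{i+1}-t_i)/\alpha_i$ tend to zero along a subsequence. The quotients $w^i=(y(t_{i+1})-y(t_i))/(t_{i+1}-t_i)$ tend to $\dot y(t_\infty)$. From $\|n(t_i)+\beta_iw^i\|=\|n(t_i)\|$ and convexity we get

$$\langle w^i,J^*(n(t_i)+\beta_iw^i)\rangle\ge0 .$$

In the limit along the subsequence, this contradicts (4.2).

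Thus $t_i\to\infty$. On $[t_i,t_{i+1}]$ we have $\|y(t)-y(t_i)\|\le2\alpha_i\to0$. So $\{x^i\}$ accumulates at both $x'$ and $x''$, and (4.1) completes the proof. $\square$

Every $\bar x^i$ in this example is already a solution, and only convergence of the sequence fails. By Remark 3.3, this cannot happen in finite dimension for any $\lambda>1$.

### 4.3. Weights below one in Hilbert spaces

The next construction uses a spiral through successive coordinate planes, an idea due to Hundal [12]. The iterates also recede from $C$ in a separate direction. This weakens the effect of $\lambda n^i$ on the spiral.

**Proposition 4.3.** *Let $B$ be an infinite-dimensional Hilbert space, let $0\le\lambda<1$, and let the stepsizes satisfy (1.3). There are a problem, with $C$ a cone and $f$ Lipschitz, and a run for which $\{\bar x^i\}$ does not converge weakly. No $\bar x^i$ is a solution, and each $\partial f(\bar x^i)$ is a singleton.*

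**Proof.** *The set and the curve.* Take orthonormal vectors $e_*,\bar e,e_0,e_1,\dots$, and call an index $k$ *special* if $k\equiv2\pmod3$. Let

$$C=\{x:\ \langle x,e_*\rangle=0,\ \ \langle x,e_k-\bar e\rangle\le0\text{ for all special }k\}.$$

Define linear maps $Q$ and $\bar Q$ on the algebraic span of the $e_k$. They fix $e_k$ when $k$ is not special, and for special $k$

$$Qe_k=\sqrt2\,e_k,\qquad\bar Qe_k=(\bar e+e_k)/\sqrt2 .$$

Then $\langle Qw,\bar Qw'\rangle=\langle w,w'\rangle$. For $t\in[k,k+1]$ put

$$\omega(t)=e_k\cos\tfrac{\pi(t-k)}2+e_{k+1}\sin\tfrac{\pi(t-k)}2,\qquad r(t)=1+\exp(-t),\qquad w(t)=r(t)\omega(t).$$

At most one special coordinate of $w(t)$ is nonzero. Denote it by $\mu(t)\in[0,2]$, with $\mu(t)=0$ if there is none. Thus $\mu=0$ on the intervals $[3m,3m+1]$.

We have $\bar Qw(t)\in C$, and $Qw(t)-\bar Qw(t)=\mu(t)(e_k-\bar e)/\sqrt2$ for the relevant special $k$. This difference lies in the polar cone of $C$ and is orthogonal to $\bar Qw(t)$. Therefore

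$$P_C[Qw(t)+he_*]=\bar Qw(t)\quad\text{for all }h\in\mathbb R. \tag{4.3}$$

Since $\|\dot w\|\le4$, the curve $Qw$ is 6-Lipschitz. The map $\bar Q$ is isometric on each $\operatorname{span}\{e_k,e_{k+1}\}$, so $\|\bar Qw(t)-\bar Qw(t')\|\le4\min\{1,|t-t'|\}$.

For noninteger $t<t''$, direct computation gives $\langle\dot\omega(t),\omega(t'')\rangle\ge0$. Consequently

$$\langle-\dot w(t),w(t)-w(t'')\rangle\ge-\dot r(t)\big(r(t)-r(t'')\big).$$

Integrating, we obtain for $t<t'\le t''$

$$\begin{aligned}\langle w(t)-w(t'),w(t)-w(t'')\rangle&\ge\tfrac12\|w(t)-w(t'')\|^2-\tfrac12\|w(t')-w(t'')\|^2\\&\ge\tfrac12\big(r(t)-r(t')\big)\big(r(t)-r(t'')\big)\\&\ge\tfrac18\exp(-2t)\min\{1,t'-t\}\min\{1,t''-t\}.\end{aligned} \tag{4.4}$$

*The schedule.* Put

$$c=\frac{1-\lambda}{24},\qquad H_i=\frac8{1-\lambda}+\frac{1-\lambda}2\sum_{j<i}\alpha_j .$$

We choose $t_0=0$ and increments $\beta_i=t_{i+1}-t_i\in(0,\min\{c\alpha_i,1/2\}]$ so that $t_i\to\infty$ and

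$$\mu(t_i)\ne0\quad\Longrightarrow\quad\beta_i=c\alpha_i\ \text{ and }\ cH_i>64\exp(2t_i). \tag{4.5}$$

To do so, suppose that $t_i\in[3m,3m+\frac12]$. Advance by increments of total length less than $\frac12$ until reaching an index $l$ with $cH_l>64\exp(6m+6)$ and $c\alpha_j\le\frac12$ for all $j\ge l$. Then use $\beta_j=c\alpha_j$ until $t_j\in[3m+3,3m+\frac72]$, and repeat.

*The run.* Write $w^i=w(t_i)$ and $h_0=H_0$. Define recursively

$$x^i=Qw^i+h_ie_*,\qquad v^i=\frac{Qw^i-Qw^{i+1}}{\alpha_i}-\lambda\,\frac{Qw^i-\bar Qw^i}{d_i},$$

$$g^i=v^i-\sqrt{1-\|v^i\|^2}\;e_*,\qquad h_{i+1}=h_i+\alpha_i\Big(\sqrt{1-\|v^i\|^2}-\lambda\frac{h_i}{d_i}\Big).$$

By (4.3), $\bar x^i=\bar Qw^i$ and $d_i=(\mu(t_i)^2+h_i^2)^{1/2}$. If $h_i\ge H_i$, then $\|v^i\|\le6c+2/H_0=(1-\lambda)/2$, and hence $h_{i+1}\ge h_i+(1-\lambda)\alpha_i/2\ge H_{i+1}$. So the recursion is well defined. By construction, $\|g^i\|=1$ and $x^{i+1}=x^i-\alpha_i(g^i+\lambda n^i)$.

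For $j>i$, (4.4) gives

$$\langle g^i,\bar x^i-\bar x^j\rangle\ge\min\{1,t_j-t_i\}\left(\frac{\beta_i\exp(-2t_i)}{8\alpha_i}-\frac{4\mu(t_i)}{H_i}\right).$$

The first factor is at least $\beta_i$, and the second is positive by (4.5). Thus (2.3) holds, and Lemma 2.5 provides an objective for which $\{x^i\}$ is a run.

Finally, $\bar Qw(3m)\rightharpoonup0$, whereas $\bar Qw(3m+2)\rightharpoonup\bar e/\sqrt2$. Since $t_i\to\infty$ and $\beta_i\to0$, both points are weak accumulation points of $\{\bar x^i\}$. $\square$

When $\lambda=0$, the estimate (3.3) carries no information, and three dimensions suffice.

**Proposition 4.4.** *Let $B$ be a Hilbert space with $\dim B\ge3$, let $\lambda=0$, and let the stepsizes satisfy (1.3). There are a problem, with $C$ compact and $f$ Lipschitz, and a run for which the accumulation points of $\{\bar x^i\}$ fill a nondegenerate segment. No $\bar x^i$ is a solution, and each $\partial f(\bar x^i)$ is a singleton.*

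**Proof.** Identify a subspace of $B$ with $\mathbb R^3$. For $0<a\le1$ let

$$\zeta(a)=\sin\ln a,\qquad q(a)=(a,a^2,\zeta(a)),\qquad\Phi(a)=c+\tfrac12\|q(a)\|^2,$$

and let $C$ be the closed convex hull of the curve $q$. Define

$$x(a)=(x_1(a),x_2(a),0)=\Big(\frac{2\Phi}a-\Phi',\ \frac{a\Phi'-\Phi}{a^2},\ 0\Big).$$

Direct calculation gives

$$\langle x-q,q'\rangle=0,\qquad x_1'=-ax_2',\qquad a^3x_2'=a^2\Phi''-2a\Phi'+2\Phi .$$

The functions $a\Phi'$ and $a^2\Phi''$ are bounded and do not depend on $c$. Fix $c$ so large that $x_2\le-12/a^2$ and $x_2'\ge1/a^3$ on $(0,1]$.

For $a,b\in(0,1]$, the remainder $E=\zeta(b)-\zeta(a)-(b-a)\zeta'(a)$ satisfies $|E|\le12(b-a)^2/a^2$. Indeed, if $b\ge a/2$, then $|\zeta''|\le8/a^2$ between $a$ and $b$. If $b<a/2$, then $|E|\le3$. Consequently

$$\langle x(a)-q(a),q(b)-q(a)\rangle=(x_2(a)-a^2)(b-a)^2-\zeta(a)E\le0,$$

which proves that $P_C[x(a)]=q(a)$.

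Let $a_0=1$. Since $\|x(a)\|\to\infty$ as $a\to0$, we can choose $a_{i+1}\in(0,a_i)$ with $\|x(a_{i+1})-x(a_i)\|=\alpha_i$. Then $a_i\to0$, because $\sum\alpha_i=\infty$ and the curve has finite length on each interval $[a,1]$.

Put $x^i=x(a_i)$ and $g^i=(x^i-x^{i+1})/\alpha_i$. We have

$$\alpha_i\langle g^i,q(b)\rangle=\int_{a_{i+1}}^{a_i}x_2'(a)\,b\,(b-a)\,da .$$

This is positive for $b=a_i$ and negative for $b\le a_{i+1}$. Hence (2.3) holds for $p^i=q(a_i)$, and Lemma 2.5 provides an objective for which $\{x^i\}$ is a run.

Since $x_2'\ge1/a$, we have $\ln(a_i/a_{i+1})\le\alpha_i\to0$. The accumulation points of $\bar x^i=q(a_i)$ therefore form the segment $\{(0,0)\}\times[-1,1]$. $\square$

This completes the proof of Theorem 4.1.

## 5. Concluding remarks

Under the standing assumptions and the stepsize rule (1.3), the weight in (1.2) plays three different roles.

1. Outside Hilbert spaces, a weight of at least one is necessary and sufficient for the projected iterates to be minimizing on all problems.
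2. In infinite-dimensional Hilbert spaces, the values converge for every weight. Weak convergence of the projected iterates on all problems still requires a weight of at least one.
3. In Euclidean spaces of dimension at least three, every positive weight gives convergence of the projected iterates, and the weight zero does not.

The constructions leave the following questions unanswered.

1. If variable weights $\lambda_i$ increase to $1$, how fast must they do so for $f(\bar x^i)\to f^*$ to hold in every $B$?
2. Can nonconvergence for $\lambda=1$ occur in finite dimension along a run in which no $\bar x^i$ is a solution?
3. In Propositions 4.3 and 4.4, the subgradients tend to zero before normalization. Do these propositions have analogues in which the subgradients stay bounded away from zero?
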